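\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Minimax Round--Batch Scaling Law for Low-Latency Federated Learning with Smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The batch size in \emph{federated learning} (FL) sets the exchange rate between communication rounds and computation. Existing designs balance this \emph{communication-and-computation} (C$^2$) tradeoff using the convergence bound of one algorithm or a fitted curve. Known minimax rates cannot confirm these designs, because the whole tradeoff lies inside their unspecified constants. In this paper, we characterize the tradeoff over all learning algorithms for smooth convex losses. Let $L$ be the smoothness constant, $R$ the initial distance, $\sigma^2$ the gradient variance and $\epsilon$ the target error. As $\epsilon\to0$, the least number of rounds is $N_0=\sqrt{LR^2/\epsilon}$ and the least number of samples is $S_0=\sigma^2R^2/\epsilon^2$, each with leading constant one. No algorithm attains both. With $N=xN_0$ rounds, $x>1$, the least number of samples $S=yS_0$ satisfies $1/3\le(x^2-1)(y-1)\le2$. With a constant batch size, this product grows as $\ln x$ for every algorithm. The converse rests on a loss function that returns the sampling noise of earlier rounds in the gradients of later ones. We then characterize the minimax \emph{end-to-end} (E2E) latency with heterogeneous devices under slow and fast fading. When uploads are the bottleneck, a channel-adaptive square-root batch rule has order-optimal overhead. When computation is the bottleneck, the optimal batch size follows a cube-root rule instead.
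\end{abstract}

\section{Introduction}

In synchronous \emph{federated learning} (FL), every round ends with an upload whose duration does not depend on how many samples were processed. Larger batches make each round more informative, so fewer uploads are needed, but they also take longer to compute. A low-latency design therefore needs to know how many extra samples must be paid for each round that is saved. This is the \emph{communication-and-computation} (C$^2$) tradeoff.

One approach is to postulate a scaling law. Yang, Wang and Huang~\cite{yang} derive the law $N=\alpha/(\epsilon-\beta/B)$, relating the number of rounds $N$ to the global batch size $B$, from a convergence bound for local \emph{stochastic gradient descent} (SGD). They fit $\alpha$ and $\beta$ to training runs and minimize the \emph{end-to-end} (E2E) latency. The result is a square-root batch rule for slow fading and a heuristic extension for fast fading. In large-batch training, McCandlish \emph{et al.}~\cite{mccandlish} proposed the hyperbola $(N/N_{\min}-1)(S/S_{\min}-1)=1$, where $S$ is the total number of samples. Schedules have also been optimized on a loss model for SGD~\cite{libuxu}. None of these laws comes with a converse. It is thus unclear whether they describe the learning problem or only the algorithm used to solve it.

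A second approach is minimax analysis. For smooth convex losses, the optimal error has order $LR^2/N^2+\sigma R/\sqrt S$~\cite{ny,lan}. Related bounds cover dependency graphs and local updates~\cite{graph,intermittent}, and wall-clock time with heterogeneous workers and links~\cite{shadowheart,fragile,bandwidth}. These results hold up to constant or logarithmic factors, which is too coarse for batch-size control. At that precision, a single algorithm is optimal in rounds and samples at once, and a very wide range of batch sizes has the same latency.

Exact results are known in two settings. Without noise, the \emph{optimized gradient method} (OGM) of Kim and Fessler~\cite{kimfessler} meets Drori's lower bound~\cite{drori}. With noise, recent work gives exact worst-case analyses of SGD and proximal SGD~\cite{grimmer,condat}, and exact limits of averaging and batching for SGD on quadratics~\cite{shenli}. The first setting has no samples to count, and the second fixes the update rule. To our knowledge, the shape of the C$^2$ tradeoff over all algorithms has remained open for smooth losses.

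In this paper, we determine this shape for smooth convex losses. The contributions are as follows.

\begin{itemize}
\item \textbf{Minimax round--batch scaling law:} The two asymptotes of the tradeoff are exactly $N_0=\sqrt{LR^2/\epsilon}$ and $S_0=\sigma^2R^2/\epsilon^2$. Between them, the optimal pairs satisfy, as $\epsilon\to0$,
\[
\frac13\le\Big(\frac{N^2}{N_0^2}-1\Big)\Big(\frac{S}{S_0}-1\Big)\le2 .
\]
The converse covers randomized algorithms with unrestricted messages. It also covers local updates when each device processes $o(S_0/N_0)$ samples per round.

\item \textbf{Cost of a constant batch size:} If the global batch size is constant, the same product is $\Theta(\ln(N/N_0))$ for large $N/N_0$. A linearly increasing batch size removes the logarithm.

\item \textbf{Batch-size control with slow and fast fading:} We bound the minimax E2E latency from both sides. If uploads dominate, a rule of the form proposed in~\cite{yang}, combined with server momentum, has order-optimal overhead. This holds even against protocols that know all future channel states. If computation dominates, the optimal batch size scales as the cube root of the upload time.

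\item \textbf{A converse for non-convex losses:} Under the assumptions of~\cite{yang} and for large batches, a term of order $\sigma^2/B$ must be added to the exact noiseless minimax value.
\end{itemize}

The two-sided results require convexity. They give the asymptotes exactly, but the product above only within a factor of six. All worst cases are taken over every dimension, and batch sizes may depend on the channels but not on the data.

Section~\ref{sec:model} describes the models and metrics. Section~\ref{sec:law} establishes the scaling law, and Section~\ref{sec:control} applies it to batch-size control. Section~\ref{sec:conclusion} concludes, and the proofs are in the Appendix.

\section{Models and Metrics}\label{sec:model}

\subsection{Federated Learning Model}

A server and $K$ devices minimize a loss $F:\mathbb R^D\to\mathbb R$. To process one sample, a device chooses a \emph{query} $\bw\in\mathbb R^D$ and receives the \emph{answer} $\bg(\bw;Z)$. Here $Z$ is a fresh independent draw from a data distribution common to all devices.

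Training takes $N$ rounds. In round $n$, device $k$ processes $b_{k,n}$ samples in total. The global batch size is $B_n=\sum_kb_{k,n}\ge1$, and the total workload is $S=\sum_nB_n$. Given the channel states, the \emph{schedule} $\{b_{k,n}\}$ is deterministic.

A \emph{protocol} specifies the queries and an output $\hat\bw$ for every dimension $D$. A query may be any measurable function of a shared random seed and of all answers from earlier rounds. With local updates, it may also depend on the earlier answers of the same device in the current round. We write $\ell$ for the largest number of such same-round answers, so that $\ell=0$ without local updates. The output may depend on all answers. Our converses remain valid if each answer also contains the exact value $F(\bw)$.

\subsection{Device Heterogeneity Model}

We use the latency model of~\cite{yang}. One sample costs $W$ operations, device $k$ performs $f_k$ operations per second, and its upload in round $n$ takes $T^{\sf cmm}_{k,n}>0$ seconds. The round lasts
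\begin{equation}
\tau_n=\max_k\big(T^{\sf cmm}_{k,n}+Wb_{k,n}/f_k\big).
\end{equation}
The vectors $(T^{\sf cmm}_{k,n})_{k\le K}$ are \emph{independent and identically distributed} (i.i.d.) over $n$, with finite means, and are observed at the start of each round. Slow fading is the case of a constant vector. Finite means exclude untruncated Rayleigh fading, under which the upload time at the Shannon rate is not integrable.

\subsection{Performance Metrics}

\subsubsection{Learning Accuracy}
A protocol is \emph{$\epsilon$-accurate} if $\E[F(\hat\bw)]-\min F\le\epsilon$ for every $D$ and every instance that satisfies Assumptions~\ref{as:loss} and~\ref{as:noise} below.

\subsubsection{E2E Learning Latency}
The latency of a protocol is $T_{\sf e2e}=\sum_{n\le N}\tau_n$.

\section{Minimax Analysis of the C$^2$ Tradeoff}\label{sec:law}

\subsection{Preliminaries}

\begin{Assumption}[Smooth Convex Loss]\label{as:loss}
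The loss $F$ is convex, $\nabla F$ is $L$-Lipschitz, and $F$ has a minimizer $\bw^*$ with $\|\bw^*\|\le R$.
\end{Assumption}

\begin{Assumption}[Gradient Noise]\label{as:noise}
For every $\bw$, $\E[\bg(\bw;Z)]=\nabla F(\bw)$ and $\E\|\bg(\bw;Z)-\nabla F(\bw)\|^2\le\sigma^2$. No other property of $\bg$ is assumed.
\end{Assumption}

We fix $L,R,\sigma>0$ and define
\begin{equation}
N_0=\sqrt{\frac{LR^2}{\epsilon}},\qquad S_0=\frac{\sigma^2R^2}{\epsilon^2},\qquad B_0=\frac{S_0}{N_0}=\frac{\sigma^2N_0}{L\epsilon}.
\end{equation}
All three diverge as $\epsilon\to0$. A pair $(x,y)$ is \emph{achievable} if, along some sequence $\epsilon\to0$, there are $\epsilon$-accurate protocols with
\[
N\le(x+o(1))N_0,\qquad S\le(y+o(1))S_0,\qquad \ell=o(B_0).
\]
Some limit on $\ell$ is necessary, since otherwise one device could do all the training within one round. Let $y^*(x)$ be the infimum of all $y$ such that $(x,y)$ is achievable. Let $y^*_{\sf fix}(x)$ be the same infimum over schedules with $B_1=\dots=B_N$.

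\subsection{Achievability and Converse}

The following protocol has $\ell=0$ and one parameter $\theta\in(0,1]$. Start from $\bw_1=\bz_1=\mathbf 0$. In round $n$, all devices query $\bw_n$, and the server forms the average $\hat\bg_n$ of the $B_n$ answers. It then sets
\begin{equation}\label{eq:alg}
\bz_{n+1}=\bz_n-\frac{\theta n}{L}\hat\bg_n,\qquad
\bw_{n+1}=\frac{n}{n+2}\Big(\bw_n-\frac\theta L\hat\bg_n\Big)+\frac{2}{n+2}\bz_{n+1}.
\end{equation}
The output is $\hat\bw=\bw_N-(\theta/L)\hat\bg_N$. This is a simplified form of OGM~\cite{kimfessler,park} with its step size scaled by $\theta$. Each device uploads one vector per round.

\begin{Theorem}[Achievability]\label{thm:upper}
Let $\psi(\theta)=1+\min\{3\theta,\ \theta/(2-2\theta)\}$, with $\psi(1)=4$. For every schedule, protocol~\eqref{eq:alg} satisfies
\begin{equation}\label{eq:upper}
\E[F(\hat\bw)]-\min F\le
\underbrace{\frac{LR^2}{\theta N(N+1)}}_{\text{optimization error}}
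+\underbrace{\frac{\theta\psi(\theta)\sigma^2}{L}\sum_{n=1}^N\frac{n(n+1)}{N(N+1)\,B_n}}_{\text{sampling error}} .
\end{equation}
\end{Theorem}
\noindent\textit{Proof:} See Appendix~\ref{app:upper}.

For the converse, call $q:[0,m]\to[0,1]$ a \emph{profile} if it is concave and twice continuously differentiable, and
\begin{equation}
q'>0,\qquad q(0)=0,\qquad q(m)=1,\qquad \int_0^m\frac{dt}{q'(t)}=1 .
\end{equation}
Write $\chi=q^2/q'$. Each profile defines a hard loss on which training has to cross the interval $[0,m]$. At position $t$, the benefit of a larger batch saturates around the size $B_0\chi(t)$.

\begin{Theorem}[Converse for Every Schedule]\label{thm:walk}
Fix a profile and $0<t_-<t_+<m$. If $\epsilon$ and $\ell/B_0$ are small enough, then for every $\epsilon$-accurate protocol there are $N'\le N$ and numbers $t_-=t_1<\dots<t_{N'}\le t_+<t_{N'+1}$ such that
\begin{equation}\label{eq:walk}
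N_0\,(t_{n+1}-t_n)\le\frac{B_n}{B_n+B_0\chi(t_n)},\qquad n=1,\dots,N'.
\end{equation}
\end{Theorem}
\noindent\textit{Proof:} See Appendices~\ref{app:instance} and~\ref{app:walk}.

The hard loss is the Moreau envelope of a maximum of affine functions and one radial term. In the absence of noise, it is a chain of the kind used in~\cite{drori,graph}. The additional ingredient is that later pieces of the chain penalize the directions in which earlier answers were noisy. A protocol cannot follow its gradient estimate without also moving along the error of that estimate, and the loss returns this error in the next gradient. The weights follow the error recursion of a linear estimator, as in feedback coding~\cite{sk}.

\subsection{Round--Batch Scaling Law}

Optimizing the two bounds gives the main result.

\begin{Theorem}[Minimax Scaling Law]\label{thm:law}
For $x\le1$, $y^*(x)=\infty$. For every $x>1$,
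\begin{equation}\label{eq:law}
\frac13\le(x^2-1)\big(y^*(x)-1\big)\le2 .
\end{equation}
The upper bound is attained, along every sequence $\epsilon\to0$, by protocol~\eqref{eq:alg} with $B_n$ proportional to $n$.
\end{Theorem}
\noindent\textit{Proof:} See Appendix~\ref{app:law}.

The proof gives narrower ranges at the two ends. The limit points of the product lie in $[1/2,1]$ as $x\downarrow1$, and in $[5/12,1]$ as $x\to\infty$.

\begin{Remark}[Shape of the C$^2$ Tradeoff]
Coming within a fraction $\delta$ of the least number of rounds multiplies the workload by $\Theta(1/\delta)$. Coming within a fraction $\delta$ of the least workload multiplies the number of rounds by only $\Theta(1/\sqrt\delta)$. The tradeoff is therefore asymmetric, and it lies strictly below the hyperbola $y=1+1/(x-1)$ of~\cite{mccandlish}. It also differs from a law of the form $N=\alpha/(\epsilon-\beta/B)$, under which the workload $NB$ reaches its minimum at twice the least number of rounds. By~\eqref{eq:law}, $y^*(x)>1$ for every finite $x$.
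\end{Remark}

The next result shows that no algorithm can attain~\eqref{eq:law} for large $x$ without varying the batch size.

\begin{Theorem}[Constant Batch Size]\label{thm:fixed}
There is a universal constant $C$ such that, as $x\to\infty$,
\begin{equation}
\big(\tfrac14-o(1)\big)\ln x\le(x^2-1)\big(y^*_{\sf fix}(x)-1\big)\le C\ln x .
\end{equation}
\end{Theorem}
\noindent\textit{Proof:} See Appendix~\ref{app:law}.

\subsection{Non-Convex Losses}

Without convexity, we do not know the exact noiseless optimum. The extra cost of noise can still be bounded from below. Fix a schedule with mean batch size $\bar B=S/N$. Let $\mathcal R^*(\Delta,\sigma)$ be the minimax value of $\E\|\nabla F(\hat\bw)\|^2$ over $L$-smooth losses with $F(\mathbf 0)-\inf F\le\Delta$, under Assumption~\ref{as:noise}. The metric of~\cite{yang} is the case in which $\hat\bw$ is a uniformly chosen iterate.

\begin{Proposition}\label{prop:nonconvex}
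There are universal constants $c,C>0$ such that, if $N\ge C$ and $\sigma^2/\bar B\le L\Delta/N$, then
\begin{equation}
\mathcal R^*(\Delta,\sigma)\ge\mathcal R^*(\Delta,0)+c\,\sigma^2/\bar B .
\end{equation}
\end{Proposition}
\noindent\textit{Proof:} See Appendix~\ref{app:nonconvex}.

\section{Minimax Batch-Size Control with Slow and Fast Fading}\label{sec:control}

\subsection{Problem Formulation}

In this section $\ell=0$. For a given channel trace, let $T^*_{\sf e2e}$ be the least latency of an $\epsilon$-accurate protocol. The benchmark protocol may know the whole trace in advance. Put $f_\Sigma=\sum_kf_k$ and
\[
T_n^{\max}=\max_kT^{\sf cmm}_{k,n},\qquad
T_n^{\sf avg}=\sum_k\frac{f_k}{f_\Sigma}T^{\sf cmm}_{k,n},\qquad
\hat T=\E[T_n^{\max}],\qquad \bar T=\E[T_n^{\sf avg}].
\]
Three further quantities describe the system:
\begin{equation}
T_0=\frac{WB_0}{f_\Sigma},\qquad B_{\sf c}=\frac{f_\Sigma\hat T}{W},\qquad
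B_n^{\sf th}=\frac{f_\Sigma\,(T_n^{\max}-T_n^{\sf avg})}{W}.
\end{equation}
Here $T_0$ is the time to process $B_0$ samples, and $B_{\sf c}$ is the number of samples that fit into one mean upload. Up to rounding, $B_n^{\sf th}$ is the threshold of~\cite{yang}: the number of samples that can be processed while waiting for the slowest link.

We let $\epsilon\to0$ while holding fixed the distribution of the upload times, the ratios $f_k/f_\Sigma$, and $T_0$. This keeps the relative cost of communication and computation fixed. Let $\mathcal T$ denote any limit point of $T^*_{\sf e2e}/N_0$. By Theorem~\ref{thm:law}, $\mathcal T\ge\max\{\hat T,T_0\}$. The batch sizes determine the overhead above this floor.

\subsection{Optimal Batch-Size Control}

\begin{Theorem}[Minimax E2E Latency]\label{thm:latency}
The following holds for almost every channel trace.

(a) \emph{Upload-limited systems.} If $T_0\le\hat T$, then
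\begin{equation}\label{eq:lata}
\frac{\rho}{27}\le\frac{\mathcal T-\hat T}{\hat T}\le37\rho,
\qquad
\rho=\E\bigg[\frac{B_0}{\max\{B_n^{\sf th},\sqrt{B_0B_{\sf c}}\}}\bigg].
\end{equation}
The upper bound is attained by~\eqref{eq:alg} with $\theta=1$ and the causal rule
\begin{equation}\label{eq:rule}
B_n=\Big\lceil\max\big\{B_n^{\sf th},\,5\sqrt{B_0B_{\sf c}}\big\}\Big\rceil .
\end{equation}

(b) \emph{Computation-limited systems.} If $T_0\ge\hat T$, then
\begin{equation}\label{eq:latb}
\bar T^{2/3}T_0^{1/3}\le\mathcal T-T_0\le3\,\hat T^{2/3}T_0^{1/3}.
\end{equation}
The upper bound is attained by~\eqref{eq:alg} with $B_n$ proportional to $n$. Every sequence of $\epsilon$-accurate protocols that meets this upper bound has mean batch size
\begin{equation}\label{eq:cube}
S/N=\Theta\big(B_0^{2/3}B_{\sf c}^{1/3}\big),
\end{equation}
with constants that depend only on $\hat T/\bar T$.
\end{Theorem}
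\noindent\textit{Proof:} See Appendix~\ref{app:latency}.

In both cases, the local batch sizes equalize the finishing times of the devices, as in~\cite{yang}. Rule~\eqref{eq:rule} also has the form of the fast-fading heuristic of~\cite{yang}: a static square-root value, raised to the threshold of the current round. Part (a) shows that no other optimizer, and no knowledge of future channels, reduces its overhead by more than a constant factor. This overhead is governed by the harmonic mean of the batch sizes, which is why a converse for every schedule is needed.

\begin{Remark}[Equal Upload Times]
If all uploads take $T$ seconds, the two parts combine into
\[
\mathcal T=\max\{T,T_0\}+\Theta\big(\min\{T^{1/2}T_0^{1/2},\ T^{2/3}T_0^{1/3}\}\big)
\]
for arbitrary device speeds.
\end{Remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that the C$^2$ tradeoff for smooth convex losses is a property of the learning problem. Its asymptotes are $N_0$ and $S_0$, and the excess workload has order $1/(x^2-1)$ along the entire curve. This law supports square-root batch rules when uploads dominate. When computation dominates, it calls for a cube-root rule and a varying batch size.

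Several questions remain open. We have not determined the exact function $y^*(x)$. For non-convex losses, we have only a converse. Data-dependent batch sizes, overlap of uploads with computation, and heavy local training with $\ell$ comparable to $B_0$ also lie outside the present analysis.

\appendix

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Replacing $F$ and $\bg$ by $F/L$ and $\bg/L$, we may take $L=1$. We analyze a more general recursion, which is also needed for Theorem~\ref{thm:fixed}. Let $a_1,\dots,a_N>0$, $a_{N+1}=0$, $A_n=\sum_{i\le n}a_i$, and $\theta_n\in(0,1]$. Suppose that
\begin{equation}\label{eq:weights}
a_n^2\le\theta_{n-1}A_{n-1}+\theta_nA_n,\qquad n\le N,
\end{equation}
where $A_0=0$. Starting from $\bw_1=\bz_1=\mathbf 0$, set
\[
\bz_{n+1}=\bz_n-a_n\hat\bg_n,\qquad
A_{n+1}\bw_{n+1}=A_n(\bw_n-\theta_n\hat\bg_n)+a_{n+1}\bz_{n+1}.
\]
The output is $\bw_{N+1}$. Write $\bg_n=\nabla F(\bw_n)$, $\bxi_n=\hat\bg_n-\bg_n$ and $d_n=F(\bw_n)-\min F$. Convexity and smoothness give the standard inequalities
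\[
d_n\le\ip{\bg_n}{\bw_n-\bw^*},\qquad
d_n-d_{n-1}\le\ip{\bg_n}{\bw_n-\bw_{n-1}}-\tfrac12\|\bg_n-\bg_{n-1}\|^2 .
\]
Adding them with weights $a_n$ and $A_{n-1}$ yields
\begin{equation}\label{eq:onestep}
A_nd_n-A_{n-1}d_{n-1}\le a_n\ip{\bg_n}{\bz_n-\bw^*}
-\frac{\theta_{n-1}A_{n-1}}{2}\big(\|\bg_n\|^2+\|\bg_{n-1}\|^2\big)+A_{n-1}e_{n-1},
\end{equation}
where $e_n=-\theta_n\ip{\bg_{n+1}}{\bxi_n}-\frac{1-\theta_n}{2}\|\bg_{n+1}-\bg_n\|^2$. Since $\bxi_n$ has conditional mean zero, for $n\le N$,
\[
\E\big[a_n\ip{\bg_n}{\bz_n-\bw^*}\big]
=\tfrac12\E\big[\|\bz_n-\bw^*\|^2-\|\bz_{n+1}-\bw^*\|^2\big]+\tfrac{a_n^2}{2}\E\big[\|\bg_n\|^2+\|\bxi_n\|^2\big].
\]
Sum~\eqref{eq:onestep} over $n=1,\dots,N+1$. By~\eqref{eq:weights}, each $\|\bg_n\|^2$ has a nonpositive total coefficient. Hence
\begin{equation}\label{eq:master}
A_N\E[d_{N+1}]\le\frac{R^2}{2}+\sum_{n=1}^N\Big(\frac{a_n^2\sigma^2}{2B_n}+A_n\E[e_n]\Big).
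\end{equation}

We bound $\E[e_n]$ in two ways. First, $\E\ip{\bg_{n+1}}{\bxi_n}=\E\ip{\bg_{n+1}-\bg_n}{\bxi_n}$, and Young's inequality applies. Second, $\bw_{n+1}=\bar\bw-\eta_n\bxi_n$, where $\bar\bw$ is determined before round $n$ is sampled and $\eta_n=(\theta_nA_n+a_na_{n+1})/A_{n+1}$. Therefore
\[
-\E\ip{\bg_{n+1}}{\bxi_n}=\E\ip{\nabla F(\bar\bw)-\bg_{n+1}}{\bxi_n}\le\eta_n\E\|\bxi_n\|^2 .
\]
Together, these give
\begin{equation}\label{eq:en}
\E[e_n]\le\min\Big\{\frac{\theta_n^2}{2(1-\theta_n)},\ \theta_n\eta_n\Big\}\frac{\sigma^2}{B_n}.
\end{equation}
Protocol~\eqref{eq:alg} is the case $a_n=\theta n$ and $\theta_n=\theta$. Then $A_n=\theta n(n+1)/2$, condition~\eqref{eq:weights} holds with equality, $a_n^2/2\le\theta A_n$, and $\eta_n\le3\theta$. Substituting into~\eqref{eq:master} gives~\eqref{eq:upper}. \hfill$\square$

\subsection{The Hard Instance}\label{app:instance}

Index the $S$ queries and the output by $i$, treating the output as a query of round $N+1$. Let $\mathcal P_i$ be the set of queries whose answers are available to $i$. These sets are fixed by the schedule, and $i'\in\mathcal P_i$ implies $\mathcal P_{i'}\subset\mathcal P_i$.

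We use a random rotation to handle arbitrary randomized protocols, following~\cite{woodworth16}. Given an instance $(F,\bg)$ and a Haar-distributed orthogonal matrix $O$, run the protocol on the loss $F(O^\top\bw)$ with answers $O\bg(O^\top\bw;Z)$. Write $\bx_i=O^\top\bw_i$ and $\ba_i=\bg(\bx_i;Z_i)$. Identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^D$, and let $\Pi$ be the projection onto it.

\begin{Lemma}\label{lem:rotation}
Fix $d$, $S$ and $\gamma>0$. With probability tending to one as $D\to\infty$, uniformly over protocols and instances, the following holds for every $i$. If $\ba_j=\alpha_j\bx_j+\bp_j$ with $\alpha_j\in\mathbb R$ and $\bp_j\in\mathbb R^d$ for all $j\in\mathcal P_i$, then
\[
\operatorname{dist}\big(\Pi\bx_i,\operatorname{span}\{\bp_j:j\in\mathcal P_i\}\big)\le\gamma\|\bx_i\| .
\]
\end{Lemma}

\begin{proof}
Condition on the seed and the data. Fix $i$ and list $\mathcal P_i\cup\{i\}$ in causal order. Step $j$ applies $O^\top$ to the known vector $\bw_j$, and then applies $O$ to the known vector $\ba_j$. Let $E_j$ be the span of the $\bx_l$ and $\ba_l$ from earlier steps. By invariance of the Haar measure, given the earlier steps, $O$ is determined on $E_j$ and is a uniformly distributed isometry from $E_j^\perp$ onto $(OE_j)^\perp$.

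The component of $\bx_j$ orthogonal to $E_j$, if nonzero, therefore has a uniformly distributed unit direction $\br_j\in E_j^\perp$. The $\br_j$ are orthonormal, and $\iota^2=\sum_j\|\Pi\br_j\|^2$ has mean at most $(S+1)d/(D-2S)$.

By induction, $\bx_i=\bp+\br$ with $\bp\in\operatorname{span}\{\bp_j\}$ and $\br\in\operatorname{span}\{\br_j\}$. We have $\|\Pi\br\|\le\iota\|\br\|$ and $(I-\Pi)\br=(I-\Pi)\bx_i$. If $\iota<1$, it follows that $\|\Pi\bx_i-\bp\|\le\iota\|\bx_i\|/\sqrt{1-\iota^2}$. Markov's inequality and a union bound over $i$ finish the proof.
\end{proof}

\begin{Lemma}\label{lem:instance}
Let $\delta>0$, $h_1>\dots>h_{N+1}>0$ and $0<P_1\le\dots\le P_{N+1}$. Put
\[
c_n=\frac{h_n}{P_n},\qquad \mu_n=\frac{(1+\delta)h_n}{\sigma},\qquad
\kappa_n=\frac{B_n\mu_n^2}{P_n+B_n\mu_n^2}.
\]
Suppose that, for all $n\le N$,
\begin{align}
&P_{N+1}+\textstyle\sum_{j\le N}\kappa_jP_j\le R^2, \tag{C1}\\
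&(1-\kappa_n)h_n\le h_{n+1}, \tag{C2}\\
&(1+\delta)\,h_n\big(c_n-(1-\kappa_n)c_{n+1}\big)<L(h_n-h_{n+1}), \tag{C3}\\
&\ell\mu_n^2\le\delta P_n. \tag{C4}
\end{align}
Then every protocol with this schedule has worst-case expected error at least $h_{N+1}\big(1-(1+\delta)c_{N+1}/L\big)$.
\end{Lemma}

\begin{proof}
\emph{Step 1: Construction.} Let $r_1=P_1$ and $r_{n+1}=P_{n+1}-(1-\kappa_n)P_n>0$. For $j\le n$, let $\pi_{j,n}=\prod_{j\le i<n}(1-\kappa_i)$. Since $(1-\kappa_n)(P_n+B_n\mu_n^2)=P_n$, induction on $n$ gives
\begin{equation}\label{eq:identities}
\sum_{j\le n}\pi_{j,n}r_j=P_n,\qquad
\sum_{j\le n}\pi_{j,n}^2r_j+\sum_{j<n}B_j\pi_{j,n}^2\mu_j^2=P_n .
\end{equation}
By (C1), $\sum_jr_j\le R^2$. By (C2), $\pi_{j,n}h_j$ and $\pi_{j,n}\mu_j$ are nondecreasing in $j$.

Fix an integer $J$ and a small $\zeta>0$. Label the coordinates of $\mathbb R^d$, where $d=(N+1)(J+1)$, by pairs $(j,a)$ with $1\le j\le N+1$ and $0\le a\le J$. Call $(j,0)$ a \emph{signal} coordinate and the others \emph{noise} coordinates. For $j\le n$, let $\bu_n\in\mathbb R^d$ have entry $\pi_{j,n}\sqrt{r_j}$ at $(j,0)$ and entry $\pi_{j,n}\mu_j$ at each $(j,a)$ with $a\ge1$. Its other entries are zero. With absolute values taken entrywise, define the nonempty compact set
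\[
\mathcal V_n=\big\{\bv\in\mathbb R^d:\ \bv=\bu_n\text{ on signal coordinates},\ |\bv|\le\bu_n,\ \ip{\bu_n}{|\bv|}\le(1+\delta)P_n\big\}.
\]
Let $\|\bv\|_{\sf ns}$ be the $\ell_1$-norm of the noise entries of $\bv$. The \emph{pieces of level $n$} are the affine functions
\[
\varphi_{n,\bv}(\by)=h_n+c_n\big(\ip{\bv}{\by}-2\zeta\|\bv\|_{\sf ns}\big),\qquad\bv\in\mathcal V_n .
\]
With $\Lambda=1+\max_{n,\bv}c_n\|\bv\|$, define on $\mathbb R^D$
\[
G(\by)=\max\Big\{0,\ \Lambda(\|\by\|-R),\ \max_{n,\bv}\varphi_{n,\bv}(\by)\Big\},\qquad
F(\bx)=\min_{\by}\Big\{G(\by)+\frac L2\|\bx-\by\|^2\Big\}.
\]
The radial term makes queries of large norm uninformative, as in~\cite{diakonikolas}. The Moreau envelope $F$ is convex, nonnegative and $L$-smooth. If $\by(\bx)$ is the minimizer in its definition, then $\nabla F(\bx)=L(\bx-\by(\bx))\in\partial G(\by(\bx))$. By~\eqref{eq:identities}, $G$ vanishes at $\bw^*=-\sum_j\sqrt{r_j}\,\mathbf e_{j,0}$, and $\|\bw^*\|\le R$. Thus Assumption~\ref{as:loss} holds and $\min F=0$.

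Let $j(\bx)$ be the highest level of a piece that is active at $\by(\bx)$, or $1$ if there is none. A data sample is $Z=(s,a)$, uniform on $\{\pm1\}\times\{1,\dots,J\}$, and
\[
\bg(\bx;Z)=\nabla F(\bx)+\sigma s\,\mathbf e_{j(\bx),a}.
\]
Assumption~\ref{as:noise} holds as well.

\emph{Step 2: An overlap bound.} Let $l\le j\le n$, $\bv\in\mathcal V_l$ and $|\bz|\le\bu_n$. On the support of $\bu_l$, we have $\bu_n=\pi_{l,n}\bu_l$. Hence
\begin{equation}\label{eq:overlap}
|\ip{\bz}{c_l\bv}|\le c_l\pi_{l,n}\ip{\bu_l}{|\bv|}\le(1+\delta)\pi_{l,n}h_l\le\sigma\pi_{j,n}\mu_j .
\end{equation}

\emph{Step 3: The inductive claim.} Run the protocol on a random rotation of this instance. Put $\bar R=\Lambda R+h_1+\Lambda/L$. We work on the event that the indices $a_i$ are distinct and that Lemma~\ref{lem:rotation} holds with $\gamma=\zeta/\bar R$. Its probability is at least $1-S^2/J-o(1)$ as $D\to\infty$. Below, $C$ denotes constants that do not depend on $\zeta$ or $D$.

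Write $j_i=j(\bx_i)$. Call a query $i$ of round $n$ \emph{regular} if $j_i\le n$ and $\nabla F(\bx_i)=\alpha_i\bx_i+\bg_i$. Here $\alpha_i\in\mathbb R$, and $\bg_i$ is a convex combination of $\mathbf 0$ and vectors $c_l\bv$ with $l\le j_i$ and $\bv\in\mathcal V_l$, whose noise entries vanish outside $\{(j_{i'},a_{i'}):i'\in\mathcal P_i\}$. In that case put $\bp_i=\bg_i+\sigma s_i\mathbf e_{j_i,a_i}$. We show by induction in causal order that every query $i$ of round $n$ is regular and satisfies
\begin{equation}\label{eq:value}
F(\bx_i)\ge h_n\big(1-(1+\delta)c_n/L\big)-C\zeta .
\end{equation}

Suppose first that $\|\bx_i\|>\bar R$. Since $G$ is $\Lambda$-Lipschitz, $\by=\by(\bx_i)$ has norm greater than $\Lambda R+h_1$. Then $\Lambda(\|\by\|-R)>h_1+(\Lambda-1)\|\by\|$, so only the radial term is active. Thus $\nabla F(\bx_i)$ is a multiple of $\bx_i$, $j_i=1$ and $F(\bx_i)>h_1$, which proves the claim. From now on, let $\|\bx_i\|\le\bar R$.

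\emph{Step 4: A piece orthogonal to the known answers.} Let $\mathcal I$ consist of the signal coordinates $(j,0)$ with $j\le n$ and the noise coordinates $(j_{i'},a_{i'})$ with $i'\in\mathcal P_i$. A query from round $n'$ has $j_{i'}\le n'$, so the entry of $\bu_n$ at its noise coordinate is at most $\pi_{n',n}\mu_{n'}$. By~\eqref{eq:identities} and (C4), the squared entries of $\bu_n$ on $\mathcal I$ sum to at most $P_n+\delta P_n$. Therefore $\mathcal V_n$ contains the box
\[
\mathcal B=\{\bv:\ \operatorname{supp}\bv\subset\mathcal I,\ \bv=\bu_n\text{ on signal coordinates},\ |\bv|\le\bu_n\}.
\]
We construct $\bz\in\mathcal B$ as follows. Start with all noise entries equal to zero. Visit $i'\in\mathcal P_i$ in causal order and set
\[
z_{j_{i'},a_{i'}}=-s_{i'}\ip{\bz}{\bg_{i'}}/\sigma .
\]
By~\eqref{eq:overlap} with $j=j_{i'}$, the vector remains in $\mathcal B$. The indices $a_{i'}$ are distinct, and $\bg_{i'}$ involves only entries that were fixed before. So the final vector satisfies $\ip{\bz}{\bp_{i'}}=0$ for all $i'\in\mathcal P_i$. All these $\bp_{i'}$ are supported on $\mathcal I$. Lemma~\ref{lem:rotation} now shows that $|\ip{\bz}{\bx_i}|\le C\zeta$, and that the entries of $\Pi\bx_i$ outside $\mathcal I$ are at most $\zeta$ in absolute value.

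\emph{Step 5: No other piece is active.} Define $G^\circ\le G$ by keeping the zero term, the radial term, and only those pieces of level at most $n$ whose vector $\bv$ is supported on $\mathcal I$. Let $\by$ minimize $G^\circ(\by)+\frac L2\|\bx_i-\by\|^2$. The optimality condition is $L(\bx_i-\by)=\bg+\nu\by$, where $\nu\ge0$ and $\bg$ is a convex combination of $\mathbf 0$ and the gradients of active kept pieces. Equivalently,
\begin{equation}\label{eq:prox}
\by=\frac{L}{L+\nu}\Big(\bx_i-\frac{\bg}{L}\Big).
\end{equation}
Hence the entries of $\Pi\by$ outside $\mathcal I$ are also at most $\zeta$ in absolute value. Taking $\bv=\bz$ and using~\eqref{eq:overlap} with $j=n$, we get
\begin{equation}\label{eq:phi}
\phi:=\max_{\bv\in\mathcal B}\big\{\ip{\bv}{\by}-2\zeta\|\bv\|_{\sf ns}\big\}\ge-\frac{(1+\delta)h_n}{L}-C\zeta,
\qquad G^\circ(\by)\ge h_n+c_n\phi .
\end{equation}

Consider a discarded piece $\varphi_{l,\bv}$. Setting a nonzero noise entry of $\bv$ outside $\mathcal I$ to zero keeps $\bv$ in $\mathcal V_l$ and strictly increases $\varphi_{l,\bv}(\by)$. If $l\le n$, this shows that $\varphi_{l,\bv}(\by)<G^\circ(\by)$.

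If $l>n$, the restriction of $\bv$ to $\mathcal I$ lies in $\pi_{n,l}\mathcal B$, so $\varphi_{l,\bv}(\by)\le h_l+\pi_{n,l}c_l\phi+C\zeta$. The $c_j$ are decreasing, so~\eqref{eq:phi} gives
\[
G^\circ(\by)-\varphi_{l,\bv}(\by)\ge h_n-h_l-\frac{1+\delta}{L}\,h_n(c_n-\pi_{n,l}c_l)-C\zeta .
\]
By telescoping, then (C2), and then (C3),
\[
h_n(c_n-\pi_{n,l}c_l)=\sum_{j=n}^{l-1}\pi_{n,j}h_n\big(c_j-(1-\kappa_j)c_{j+1}\big)
\le\sum_{j=n}^{l-1}h_j\big(c_j-(1-\kappa_j)c_{j+1}\big)<\frac{L(h_n-h_l)}{1+\delta}.
\]
There are finitely many pairs $(n,l)$. For small enough $\zeta$, every discarded piece is therefore strictly below $G^\circ(\by)$ at $\by$.

It follows that $G(\by)=G^\circ(\by)$. Since $G\ge G^\circ$ everywhere, $\by=\by(\bx_i)$, and hence $j_i\le n$. By~\eqref{eq:prox},
\[
\nabla F(\bx_i)=\frac{L\nu}{L+\nu}\bx_i+\frac{L}{L+\nu}\bg ,
\]
so query $i$ is regular. Also $F(\bx_i)\ge G^\circ(\by)$, and~\eqref{eq:phi} gives~\eqref{eq:value}. This completes the induction.

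\emph{Step 6: Conclusion.} Apply~\eqref{eq:value} to the output, and use $F\ge0$ outside the event of Step 3. The resulting bound holds on average over $O$, and so for some fixed $O$. Letting $D\to\infty$, then $\zeta\to0$, and then $J\to\infty$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:walk}}\label{app:walk}

Choose $\delta>0$ with $(1+2\delta)q(t_+)<1$. Start from $t_1=t_-$. As long as $t_n\le t_+$, put
\[
h_n=\frac{\epsilon}{(1+2\delta)q(t_n)},\qquad P_n=\frac{R^2}{N_0\,q'(t_n)} .
\]
For $n\le N$, define $\kappa_n$ as in Lemma~\ref{lem:instance} and put $t_{n+1}=t_n+\kappa_n/N_0$. Then
\[
\frac{P_n}{\mu_n^2}=\Big(\frac{1+2\delta}{1+\delta}\Big)^2B_0\chi(t_n),\qquad
c_n=\frac{L\,q'(t_n)}{(1+2\delta)N_0\,q(t_n)} .
\]
The first identity gives~\eqref{eq:walk}. It remains to show that the sequence passes $t_+$ within $N$ steps. Suppose instead that $t_{N+1}\le t_+$. We check the conditions of Lemma~\ref{lem:instance}.

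The $h_n$ decrease, and the $P_n$ are nondecreasing because $q$ is concave. For the same reason,
\[
P_{N+1}+\sum_n\kappa_nP_n\le R^2\Big(\frac{1}{N_0\,q'(t_+)}+\int_{t_-}^{t_+}\frac{dt}{q'(t)}\Big).
\]
The integral is less than one, so (C1) holds for small $\epsilon$. Taylor's formula on $[t_-,t_+]$ gives, uniformly in $n$ and in the schedule,
\[
L\Big(1-\frac{h_{n+1}}{h_n}\Big)=(1+2\delta)\kappa_nc_n\big(1+O(N_0^{-1})\big),\qquad
c_n-(1-\kappa_n)c_{n+1}=\kappa_nc_n\big(1+O(N_0^{-1})\big).
\]
Since $c_n/L=O(N_0^{-1})$, conditions (C2) and (C3) hold for small $\epsilon$. Since $\chi$ is increasing, (C4) holds once $\ell\le\delta B_0\chi(t_-)$.

By Lemma~\ref{lem:instance}, the worst-case error is at least $\epsilon(1-O(N_0^{-1}))/((1+2\delta)q(t_+))$. This exceeds $\epsilon$ for small $\epsilon$, which is a contradiction. \hfill$\square$

\subsection{Proofs of Theorems~\ref{thm:law} and~\ref{thm:fixed}}\label{app:law}

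\subsubsection{Upper Bound in Theorem~\ref{thm:law}}
Put $X=x^2$, $N=\lceil xN_0\rceil$ and $B_n=\lceil2yS_0n/(N(N+1))\rceil$. The workload is at most $yS_0+N=(y+o(1))S_0$. The right side of~\eqref{eq:upper} is at most
\[
\epsilon\Big(\frac{1}{\theta X}+\frac{\theta\psi(\theta)X}{4y}+o(1)\Big).
\]
Hence $y^*(x)\le\psi(\theta)(\theta X)^2/(4(\theta X-1))$ whenever $\theta X>1$. The choices $\theta=1$ and $\theta=2/(X+1)$ give, respectively,
\[
(X-1)(y^*-1)\le X^2-X+1,\qquad (X-1)(y^*-1)\le1+\frac{X}{X^2-1}.
\]
The first bound increases in $X$ and the second decreases. Both equal $2$ at $X=(1+\sqrt5)/2$.

\subsubsection{Lower Bound in Theorem~\ref{thm:law}}
Let $(x,y)$ be achievable and fix a profile. In Theorem~\ref{thm:walk}, write $\kappa_n=N_0(t_{n+1}-t_n)$ and $s_n=B_n/B_0$. For $\lambda>0$, \eqref{eq:walk} and the Cauchy--Schwarz inequality give
\[
\lambda+s_n\ge\kappa_n(\lambda+s_n)\big(1+\chi(t_n)/s_n\big)\ge\kappa_n\big(\sqrt\lambda+\sqrt{\chi(t_n)}\big)^2 .
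\]
Sum over $n\le N'$ and divide by $N_0$. The right side is a Riemann sum with mesh at most $1/N_0$. Letting $\epsilon\to0$, and then $t_-\downarrow0$ and $t_+\uparrow m$, we obtain
\[
\lambda x+y\ge\int_0^m\big(\sqrt\lambda+\sqrt\chi\big)^2dt\qquad\text{for all }\lambda>0 .
\]
This forces $x>m$, and optimizing over $\lambda$ gives
\begin{equation}\label{eq:profilebound}
y\ge\int_0^m\chi\,dt+\frac{1}{x-m}\Big(\int_0^m\sqrt\chi\,dt\Big)^2 .
\end{equation}

For $\gamma\in(0,1]$, let $\Gamma=1+\gamma+\gamma^2$, $m=\sqrt{3\gamma/\Gamma}$ and $u=t/m$. Then $q(t)=u/(\gamma+(1-\gamma)u)$ is a profile with $\chi=mu^2/\gamma$, and~\eqref{eq:profilebound} becomes
\[
y\ge\frac1\Gamma\Big(1+\frac{3m}{4(x-m)}\Big).
\]
The choice $\gamma=1$ has $m=1$, so no pair with $x\le1$ is achievable. For $1<X\le7/6$, the same choice gives
\[
(X-1)(y-1)\ge\frac{x+1}{4}-\frac23(X-1)\ge\frac12-\frac19>\frac13 .
\]
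For $X\ge7/6$, choose $\gamma\in(0,1/2]$ with $m=1/x$, that is, $X=\Gamma/(3\gamma)$. Then
\[
(X-1)(y-1)\ge\frac{2-\gamma}{3}-\frac{1}{4\Gamma}=\frac13+\frac{1-4\gamma^3}{12\Gamma}\ge\frac13 .
\]

\subsubsection{Lower Bound in Theorem~\ref{thm:fixed}}
If $B_n=S/N$ for all $n$, then~\eqref{eq:walk} gives $\kappa_n(1+\chi(t_n)B_0N/S)\le1$. Summing, dividing by $N$ and passing to the limit as above yields
\[
\frac mx+\frac1y\int_0^m\chi\,dt\le1,\qquad\text{and hence}\qquad y\ge\Big(1+\frac mx\Big)\int_0^m\chi\,dt .
\]
For $\omega>0$, let $\Omega=\int_0^1\cosh^2(\omega u)\,du$ and $m^2=\omega\coth(\omega)/\Omega$. Then $q(t)=\tanh(\omega t/m)/\tanh\omega$ is a profile, and
\[
\int_0^m\chi\,dt=\coth^2(\omega)\,(1-1/\Omega)\ge1-1/\Omega .
\]
Choose $\omega$ so that $\omega\Omega=\omega/2+\sinh(2\omega)/4$ equals $4x^2$. Then $\omega=\ln x+O(1)$ and $m\ge\omega/(2x)$. Therefore
\[
y\ge\Big(1+\frac{\omega}{2x^2}\Big)\Big(1-\frac{\omega}{4x^2}\Big)=1+\big(\tfrac14-o(1)\big)\frac{\ln x}{x^2}.
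\]

\subsubsection{Upper Bound in Theorem~\ref{thm:fixed}}
Take $L=1$, $x\ge3$, $N=\lceil xN_0\rceil$, $n_0=\lceil4N/x^2\rceil$ and $B_n=\lceil yS_0/N\rceil$. In Appendix~\ref{app:upper}, use
\[
a_n=\frac{\min\{n,n_0\}}{4},\qquad\theta_n=\frac{\min\{n+1,n_0\}^2}{32A_n}.
\]
Condition~\eqref{eq:weights} holds. We have $A_n=n(n+1)/8$ for $n\le n_0$ and $A_n\ge nn_0/8$ for $n\ge n_0$. Hence $\theta_n\le\frac12\min\{1,n_0/n\}$, and~\eqref{eq:en} gives $A_n\E[e_n]\le\theta_nn_0^2\sigma^2/(32B_n)$. Moreover,
\[
\frac1N\sum_n\theta_n=O\Big(\frac{\ln x}{x^2}\Big),\qquad A_N\ge\frac{n_0(N-n_0)}{4},\qquad \frac{n_0N}{4}=(1+o(1))\frac{R^2}{\epsilon}.
\]
By~\eqref{eq:master}, the error is at most
\[
\frac{\epsilon}{2}\Big(1+\frac1y\Big)\Big(1+O\Big(\frac{\ln x}{x^2}\Big)+o(1)\Big).
\]
For large $x$, this is below $\epsilon$ for some $y=1+O(x^{-2}\ln x)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:nonconvex}}\label{app:nonconvex}

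We use the distributional lower bound of Arjevani \emph{et al.}~\cite{arjevani} in the following form. There is a universal $c_0\in(0,1]$ such that, for all $L,\Delta_2,\sigma>0$ and $S\ge1$, some distribution over $L$-smooth instances $F_2$, with initial gap at most $\Delta_2$ and variance at most $\sigma^2$, forces
\[
\E\|\nabla F_2(\hat\bw)\|^2\ge c_0\min\big\{L\Delta_2,\ \sqrt{L\Delta_2\sigma^2/S}\big\}
\]
for every randomized algorithm that makes $S$ queries. Choose $L\Delta_2=(c_0\sigma N/4)^2/S$. The hypothesis gives $\Delta_2<\Delta$. For $N\ge4/c_0$, the bound equals $c_0^2\sigma^2/(4\bar B)$.

Run any protocol on $F(\bw_1,\bw_2)=F_1(\bw_1)+F_2(\bw_2)$, where $F_2$ is drawn as above and $F_1$ is a noiseless $L$-smooth instance with gap at most $\Delta-\Delta_2$. This sum belongs to the class. Simulating $F_2$ from the shared seed gives a protocol for $F_1$. So, for any $\eta>0$, some $F_1$ has $\E\|\nabla F_1(\hat\bw_1)\|^2\ge\mathcal R^*(\Delta-\Delta_2,0)-\eta$. Fixing this $F_1$ gives an algorithm for $F_2$ with $S$ queries. The squared gradient norms add, so
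\[
\mathcal R^*(\Delta,\sigma)\ge\mathcal R^*(\Delta-\Delta_2,0)+\frac{c_0^2\sigma^2}{4\bar B}.
\]
The rescaling $F\mapsto t^2F(\cdot/t)$ shows that $\mathcal R^*(\Delta,0)$ is linear in $\Delta$. Gradient descent shows that its slope is at most $2L/N$. Hence
\[
\mathcal R^*(\Delta,0)-\mathcal R^*(\Delta-\Delta_2,0)\le\frac{2L\Delta_2}{N}=\frac{c_0^2\sigma^2}{8\bar B},
\]
and the claim follows with $c=c_0^2/8$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:latency}}\label{app:latency}

Write $s_n=B_n/B_0$ and $s_n^{\sf th}=B_n^{\sf th}/B_0=(T_n^{\max}-T_n^{\sf avg})/T_0$. The distribution of $s_n^{\sf th}$ does not depend on $\epsilon$. A maximum dominates a weighted average, so every allocation satisfies
\begin{equation}\label{eq:round}
\tau_n\ge\underline\tau_n:=\max\{T_n^{\max},\,T_n^{\sf avg}+T_0s_n\}=T_n^{\max}+T_0(s_n-s_n^{\sf th})_+ .
\end{equation}
Conversely, the allocation $b_{k,n}=\max\{1,\lceil f_k(\underline\tau_n-T^{\sf cmm}_{k,n})/W\rceil\}$ provides at least $B_n$ samples in time $\underline\tau_n+W/\min_kf_k=\underline\tau_n+o(1)$.

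By the strong law of large numbers, the partial sums of an integrable i.i.d.\ sequence up to index $O(N_0)$ almost surely deviate from their means by $o(N_0)$, uniformly in the index. In the lower bounds, we may assume $N=O(N_0)$ and $S=O(S_0)$, since otherwise $T_{\sf e2e}/N_0$ is unbounded.

\subsubsection{Part (a), Lower Bound}
Put $s_0=\sqrt{\hat T/T_0}\ge1$ and $s_n^*=\max\{s_n^{\sf th},s_0\}$, so that $\rho=\E[1/s_n^*]$. Apply Theorem~\ref{thm:walk} with $q(t)=t$ on $[0,1]$, $t_-=\eta$ and $t_+=1-\eta$, where $0<\eta\le1/6$. With $\kappa_n=N_0(t_{n+1}-t_n)\le1$,
\[
N'\ge(1-2\eta)N_0+\sum_{n\le N'}(1-\kappa_n).
\]
Let $\mathcal N$ be the set of the last $\lfloor N_0/3\rfloor$ indices up to $N'$. For $n\in\mathcal N$, we have $t_n\ge1/2$, and so $1-\kappa_n\ge1/(1+4s_n)$. By~\eqref{eq:round},
\[
T_{\sf e2e}\ge(1-2\eta)N_0\hat T+\sum_{n\in\mathcal N}\Big[\frac{\hat T}{1+4s_n}+T_0(s_n-s_n^{\sf th})_+\Big]-o(N_0).
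\]
If $s_n\le2s_n^*$, the first term in the bracket is at least $\hat T/(9s_n^*)$. Otherwise, the second term is at least $T_0s_n^*\ge\hat T/s_n^*$. The sum is therefore at least $N_0\hat T\rho/27-o(N_0)$. Now let $\eta\to0$.

\subsubsection{Part (a), Upper Bound}
Under~\eqref{eq:rule}, $s_n=\tilde s_n+o(1)$ with $\tilde s_n=\max\{s_n^{\sf th},5s_0\}$. Put $\tilde\rho=\E[1/\tilde s_n]$, so that $0<\tilde\rho\le\min\{\rho,1/5\}$. Take $x=1+2\tilde\rho$ and $N=\lceil xN_0\rceil$. By~\eqref{eq:upper} with $\theta=1$, the strong law and summation by parts, the error divided by $\epsilon$ is asymptotically at most
\[
\frac1{x^2}+\frac43x\tilde\rho\le1-2\tilde\rho+\frac{28}{15}\tilde\rho<1 .
\]
So the protocol is $\epsilon$-accurate for small $\epsilon$. Since $T_0(\tilde s_n-s_n^{\sf th})\le25\hat T/\tilde s_n$,
\[
\mathcal T\le(1+2\tilde\rho)(1+25\tilde\rho)\,\hat T\le(1+37\rho)\,\hat T .
\]

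\subsubsection{Part (b)}
Let $(x,y)$ be a limit point of $(N/N_0,S/S_0)$ along a sequence of $\epsilon$-accurate protocols. By~\eqref{eq:round} and Theorem~\ref{thm:law}, their normalized latency is asymptotically at least
\begin{equation}\label{eq:partb}
x\bar T+yT_0\ge T_0+x\bar T+\frac{T_0}{3x^2}\ge T_0+3\Big(\frac{\bar T^2T_0}{12}\Big)^{1/3}\ge T_0+\bar T^{2/3}T_0^{1/3}.
\end{equation}
For the upper bound, use $\underline\tau_n\le T_n^{\max}+T_0s_n$ and Theorem~\ref{thm:law} with $x=2(T_0/\hat T)^{1/3}\ge2$. This gives
\[
\mathcal T\le T_0+x\hat T+\frac{2T_0}{x^2-1}\le T_0+\frac83\,\hat T^{2/3}T_0^{1/3}.
\]
Finally, suppose that $x\bar T+(y-1)T_0\le3\hat T^{2/3}T_0^{1/3}$. Since $y-1\ge1/(3x^2)$ and $\hat T\le T_0$, we get
\[
1\le y\le4,\qquad \frac13\le x\,\Big(\frac{\hat T}{T_0}\Big)^{1/3}\le\frac{3\hat T}{\bar T}.
\]
The mean batch size is $(y/x+o(1))B_0$, and $\hat T/T_0=B_{\sf c}/B_0$. This proves~\eqref{eq:cube}. \hfill$\square$

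\end{document}
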